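# Instance-Optimal Coordination for Message Sequence Chart Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global workflow with owned choices can always be compiled into deadlock-free local programs by broadcasting its decisions. We ask how much of this control traffic is necessary. We consider terminating runs with opaque guards. Implementations may send control messages of any size and annotate user messages, but they must commit to a receive before seeing its message. We associate with every run a number, its rank, that bounds the control messages of every correct implementation from below. We then give a projection, defined for all workflows, that sends exactly $k(k-1)$ control messages per unit of rank on $k$ lifelines. On every run, it is thus within a factor $k(k-1)$ of the fewest control messages possible. Under uniform message latency, it is also within a factor $3k$ of the shortest running time. Both factors are optimal up to constants: every projection loses $\Omega(k^2)$ in control messages, and any finite loss in control messages forces a loss of $k$ in time. Finally, the worst-case cost of a two-lifeline workflow is bounded or linear, and one can decide which. With three lifelines it can be logarithmic, and if jumps are allowed, its boundedness is undecidable.

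## 1 Introduction

Systems of agents built on large language models (LLMs) are easier to specify globally than agent by agent. Bollig, Függer, and Nowak [1] propose a workflow language for this purpose, based on message sequence charts (MSCs). Every conditional and loop has an owner. Their projection makes the owner broadcast each decision to the lifelines that occur in the construct, and this yields deadlock-free local programs without any realizability check.

The price is communication that the programmer never wrote. Some of it is unavoidable, as [1] observes. Much of it is not: a decision may be irrelevant to its recipient, may travel on a user message, or may be sent later together with other decisions. This raises two questions. How much control communication does a workflow need? And can a single compiler achieve that amount for all workflows? The second question matters most for workflows generated at runtime, which nobody tunes by hand.

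**Contributions.** We answer both questions for terminating runs, up to factors that depend only on the number $k$ of lifelines. Guards are opaque, as in [1]. An implementation may keep arbitrary state, annotate user messages, and send control messages of any size. It may not withdraw a statement once issued, and it sees a user message only by receiving it.

We define the *rank* of a run and show that every correct implementation has a causal chain of at least that many control messages (Theorem 1). We then present the *barrier projection*, which uses exactly that many barriers (Theorem 2). On each run, it is within a factor $k(k-1)$ in control messages of every correct implementation, including one written for that very run. Although it delays communication, it is also within a factor $3k$ in running time, for arbitrary action durations and uniform message latency. In particular, it sends nothing on a run that some correct implementation handles without control messages.

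Neither factor can be improved by more than a constant, already for the language of [1] (Theorem 3). The restriction on receives is also necessary. Against implementations that inspect their queues, our projection remains competitive in time and in the total number of messages, but no projection is competitive in control messages alone (Corollary 1 and Proposition 1).

The rank also determines the worst-case cost of a workflow as a function of the length of its runs. For two lifelines, this cost is bounded or linear, and the alternative is decidable. For three lifelines it can be logarithmic. If jumps are allowed, it can be unbounded yet grow more slowly than any given unbounded, nondecreasing computable function, and boundedness is $\Sigma^0_2$-complete (Proposition 2 and Theorem 4). The projection therefore attains a growth rate that no static analysis can determine in general.

**Related work.** One line of research makes global specifications implementable by adding communication. The projections in [1,2,3] broadcast decisions. Messages are added to MSC specifications in [4], and [5] selects additions by constraint optimization. Amendment of choreographies inserts communications where projection would otherwise fail [6,7]. Other work identifies specifications that need no new messages, with additional message data [8,9] or without it [11]. Causal closure [10] compares a specification with what its participants can learn from their causal past. To our knowledge, none of these works bounds the added communication relative to all correct implementations.

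A second line supplies our tools. That learning requires message chains is due to Chandy and Misra [12], whose lower bound for termination detection also inspires our use of silence in Theorem 3. That an agent must know the preconditions of its actions is formulated in [13]. Running until blocked and then exchanging information is a classical scheme in conservative distributed simulation [14], and our markers follow [15]. Knowledge-based distributed control likewise synchronizes when local knowledge is insufficient [16]. Our notion of optimality follows optimality in all runs [17], instance optimality [18], and distributed competitive analysis [19]. What is new here is the analysis for workflows: the rank, the simultaneous guarantee in messages and time, the matching lower bounds, and the results on growth.

**Outline.** Section 2 gives examples. Sections 3 and 4 define workflows and their implementations. Section 5 presents the rank, the projection, and its optimality. Section 6 studies growth rates, and Section 7 concludes. All proofs are in the appendix.

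## 2 Introductory Examples

We omit payloads, empty else-branches, and empty exit blocks. The first workflow is essentially the coin-tossing example of [1]:

```
while heads@A do { act A: toss ; act B: step }
```

It is argued in [1] that $B$ needs a signal in every iteration. This no longer holds if a message may carry a count. Lifeline $A$ can finish its loop alone and then report the number of iterations, so one message suffices.

Batching does not help in the second workflow:

```
while c@A do { if a@A then act B: f else act B: g ;
               if b@B then act A: f else act A: g }
```

Each lifeline must hear of the other's latest decision before it can reach its own next one. Hence $N$ iterations need at least $2N$ control messages.

The third workflow, $P_{\log}$, lies between these two:

```
while c@C do { if a@A then { if b@B then skip } ;
               if b@B then { if a@A then skip } }
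```

Lifeline $C$ can run alone and announce the number $N$ of iterations. Each of $A$ and $B$ evaluates its guard once or twice per iteration, depending on the other. Both can therefore evaluate their guards $N$ times without risk. When they then compare outcomes, they find that about half of the iterations, or more, are done. Repeating this takes $O(\log N)$ messages, much as in distributed threshold counting [20], and fewer do not suffice.

Our projection finds all three strategies without analyzing any loop.

## 3 Global Workflows

### 3.1 Syntax

Fix a set $\mathscr L$ of $k\ge2$ lifelines. The *statements* of a lifeline $A$ are actions $\mathtt{act}\ A{:}f$, guards $c@A$, sends to and receives from another lifeline, and $\mathtt{end}$. Payload expressions are treated as part of a statement's name.

**Definition 1 (Workflows).** A *workflow* is a finite directed graph with an initial node and a final node. The final node has no successor and is reachable from every node. Every other node is labelled with a statement. A guard has a $\top$-successor and a $\bot$-successor, and any other statement has one successor. Every send is followed by its matching receive, which can be reached in no other way. Every path from the initial to the final node finishes with the $k$ end statements, which occur nowhere else.

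The programs of [1] are generated by
$$P::=\varepsilon\mid \mathtt{msg}\ A\to B\mid \mathtt{act}\ A{:}f\mid P;P\mid \mathtt{if}\ c@A\ \mathtt{then}\ P\ \mathtt{else}\ P\mid \mathtt{while}\ c@A\ \mathtt{do}\ P\ \mathtt{exit}\ P .$$
Their control-flow graphs, with end statements appended, are the *structured* workflows. General workflows also allow jumps, such as breaking out of a loop.

### 3.2 Semantics

A *run* $\rho$ is a path from the initial to the final node. We view it as a sequence $e_1\dots e_n$ of *events*, each consisting of a statement and, for a guard, its outcome. This sequence is the *run order*, and $[t]=\{e_1,\dots,e_t\}$.

The *causal order* $\le$ is generated by the order on each lifeline and by the edges from sends to their receives. It is the order of the MSC of $\rho$. A *cut* is a $\le$-downward closed set of events. We write $\mathsf{past}(e)$ for the cut of all events that are $\le$ the predecessor of $e$ on its lifeline. It is empty if $e$ has no such predecessor.

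A *knowledge tuple* $\kappa$ assigns a finite word over $\{\top,\bot\}$ to each lifeline. Tuples are ordered by the componentwise prefix relation $\preceq$. For a cut $E$, the tuple $\mathsf{dec}(E)$ lists the outcomes of each lifeline's guards in $E$.

An *oracle* $x$ assigns an infinite such word to each lifeline. It selects a path by giving the $i$th guard of $A$ the outcome $x_A[i]$. It is *terminating* if this path is a run, denoted $\rho(x)$. Oracles model the unpredictable results of LLM calls, tools, and humans. As in [1], data values are abstracted away.

**Definition 2 (Determination).** A tuple $\kappa$ *determines* the $i$th statement of $A$ if that statement exists and is the same in $\rho(x)$ for all terminating oracles $x\succeq\kappa$. A cut $E$ of a run determines the $i$th event of $A$ in that run if $\mathsf{dec}(E)$ determines the $i$th statement of $A$.

Determination is monotone in $\kappa$. It concerns the statement of an event, not its outcome.

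**Lemma 1 (Basic Properties).**

1. Every knowledge tuple extends to a terminating oracle.
2. In every run, $[t-1]$ determines $e_t$.
3. For fixed $k$, determination is decidable in time polynomial in $i$ and in the sizes of the workflow and of $\kappa$.

## 4 Distributed Implementations

**Definition 3 (Implementations).** An *implementation* assigns to each lifeline a deterministic *controller* with arbitrary memory. A controller takes a *step* when it starts, when a control message is delivered to it, and when its pending statement completes. In a step, it may send finitely many control messages of arbitrary content. If it has no pending statement and has not ended, it may also *issue* a statement. That statement is pending until it completes and cannot be withdrawn.

A completing guard reveals the lifeline's next oracle letter. A completing send enqueues a user message, with an *annotation* chosen when the send was issued. A receive can complete only if its channel is nonempty. It then removes the first message and reveals its annotation. Other statements can complete at any time. User and control messages travel on separate reliable FIFO channels.

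An *execution under* $x$ is a sequence of steps that begins with the $k$ start steps and takes its outcomes from $x$. It is *complete* if all lifelines have completed $\mathtt{end}$.

A *chain* is a sequence of steps in which each step is followed by a later step of the same controller, or by the step that receives a user or control message it has sent. A step *happens before* another if a chain leads from the first to the second. Restricting an execution to a set of steps that contains the start steps and is downward closed under happens-before gives an execution.

**Definition 4 (Correctness).** An implementation is *correct* if, for every terminating oracle $x$, the following hold:

1. in every complete execution under $x$, each lifeline performs exactly its statements in $\rho(x)$;
2. every finite execution under $x$ extends to a complete execution under $x$.

These are the correctness and deadlock-freedom properties of [1], except that the extension in (2) may not choose the outcomes. The local programs of [1] fit the model, with control receives served from a buffer in the controller.

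The following lemma is the form that the principles of [12,13] take here.

**Lemma 2 (Issuing Requires Knowledge).** Suppose a correct implementation issues an event $f$ in a step $s$, under a terminating oracle. Let $K$ be the cut of events whose completion is $s$ or happens before $s$. Then $K$ determines $f$. If $g\in K\setminus\mathsf{past}(f)$, every chain from the completion of $g$ to $s$ contains a control message.

**Definition 5 (Cost).** For a correct implementation $I$, let $\mathsf{msg}_I(\rho)$ be the supremum of the number of control messages sent in its finite executions under oracles with run $\rho$. Let $\mathsf{opt}(\rho)$ be the minimum of $\mathsf{msg}_I(\rho)$ over all correct $I$.

A *timing* $\theta=(d,\lambda)$ gives every event a duration $d(e)\ge0$ and every message the latency $\lambda\ge0$. In a timed execution, controllers start at time $0$ and steps take no time. An event $e$ completes $d(e)$ after it is issued or, for a receive, $d(e)$ after it is issued and its message has arrived. Simultaneous steps occur in any admissible order. We write $\mathsf{time}_I(\rho,\theta)$ for the worst-case time until all events have completed.

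The implementation attaining $\mathsf{opt}(\rho)$ may depend on $\rho$, but it must be correct on all runs.

A *causal path* is a sequence of events in which each event is followed by a later event of its lifeline or by its matching receive. Its weight is the sum of its durations plus $\lambda$ for each message edge. The maximal weight is the *critical path length* $\mathsf{cp}(\rho,\theta)$.

## 5 From Global Workflows to Optimal Programs

### 5.1 Rank

Suppose that all lifelines know the outcomes in a cut $E$, and that from now on they communicate only through annotated user messages. The next definition describes how far they can get.

**Definition 6 (Rank).** For a cut $E$ of a run $\rho$, let
$$\Phi(E)=\{e\mid \text{every } f\le e \text{ is determined by } E\cup\mathsf{past}(f)\}.$$
Set $E_{-1}=\varnothing$ and $E_j=\Phi(E_{j-1})$. The *rank* of $\rho$ is the least $j\ge0$ such that $E_j$ contains all events.

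The map $\Phi$ is monotone, so the cuts $E_j$ increase. By Lemma 1(2), the first event outside $E_{j-1}$ belongs to $E_j$. Hence the rank exists and is less than the length of $\rho$.

**Theorem 1 (Lower Bound).** Let $I$ be correct. Every complete execution of $I$ with run $\rho$ contains a chain with at least $\mathsf{rank}(\rho)$ control messages that ends in the completion of an event. Consequently,
$$\mathsf{msg}_I(\rho)\ge\mathsf{rank}(\rho),\qquad \mathsf{time}_I(\rho,\theta)\ge\max\{\mathsf{cp}(\rho,\theta),\ \lambda\cdot\mathsf{rank}(\rho)\}.$$

### 5.2 Projection

The projection executes the layers $E_j\setminus E_{j-1}$ one after the other. No controller knows these layers in advance. The end of a layer must therefore be detected, at a cost that does not depend on how many user messages the layer contains.

**Definition 7 (Barrier Projection).** In the implementation $\mathsf{Bar}_P$ of a workflow $P$, each controller keeps a knowledge tuple $\kappa$, initially empty, and a phase number $j$, initially $0$. Its current phase is *open* or *closed*, and phase $0$ starts open.

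The controller appends its own outcomes to $\kappa$ and annotates every user message with $\kappa$. When a receive completes, it merges the annotation into $\kappa$ by taking the longer word in each component. Control messages, called *markers*, are stored on arrival. In each step, the controller applies the following rules as long as possible.

- **Issue.** If the phase is open, nothing is pending, and $\kappa$ determines the next statement, issue that statement.
- **Close.** Close the open phase $j$ in any of these cases:
  - (a) nothing is pending, the lifeline has not ended, and $\kappa$ does not determine the next statement;
  - (b) the $i$th receive from $B$ is pending, and the $j$-marker of $B$ has arrived and reports fewer than $i$ user messages;
  - (c) the lifeline has ended and some $j$-marker has arrived.

  On closing, send each other lifeline a $j$-marker containing $\kappa$ and the number of user messages sent to that lifeline so far.
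- **Open.** If phase $j$ is closed and the $j$-markers of all other lifelines have arrived, merge their tuples into $\kappa$ and open phase $j+1$.

Each controller consists of a fixed program and a copy of $P$. By Lemma 1(3), for fixed $k$ its local work is polynomial in the size of $P$ and the length of the run. Messages can be encoded incrementally, so that each outcome crosses each channel at most once.

### 5.3 Correctness and Optimality

**Theorem 2 (Barrier Projection).** For every workflow $P$, the implementation $\mathsf{Bar}_P$ is correct. Every complete execution with a run $\rho$ of rank $r$ sends exactly $k(k-1)r$ control messages. Moreover,
$$\mathsf{time}_{\mathsf{Bar}_P}(\rho,\theta)\le(k+1)\,\mathsf{cp}(\rho,\theta)+(2k-1)\lambda r .$$
For $\lambda=0$, the time is at most $k\cdot\mathsf{cp}(\rho,\theta)$.

We also compare with a stronger model. In a *polling implementation*, every completed send is accompanied by a control message to the same lifeline, called a *notification*, which is not counted. A controller can then learn the contents of its queues before it commits to a receive.

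**Corollary 1 (Instance Optimality).** For every workflow $P$, run $\rho$, timing $\theta$, and correct implementation $I$,
$$\mathsf{msg}_{\mathsf{Bar}_P}(\rho)\le k(k-1)\,\mathsf{msg}_I(\rho),\qquad \mathsf{time}_{\mathsf{Bar}_P}(\rho,\theta)\le 3k\,\mathsf{time}_I(\rho,\theta).$$
If $I$ is a polling implementation, the time bound still holds, and $\mathsf{Bar}_P$ sends at most $k^2$ times as many messages as $I$, counting user and control messages together.

### 5.4 Limits of Projection

One might hope to replace the all-to-all markers by a token or a coordinator and pay only $O(k)$ messages per barrier. This is impossible. Call a correct implementation *$c$-competitive* if there is a constant $b$ such that $\mathsf{msg}_I(\rho)\le c\cdot\mathsf{opt}(\rho)+b$ for all runs $\rho$.

**Theorem 3 (Tightness).**

1. For every $k\ge5$, there is a structured workflow on $k$ lifelines that has no $c$-competitive implementation with $c<\lfloor(k-3)^2/4\rfloor$.
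2. For every $k\ge2$, there is a structured workflow on $k$ lifelines with the following property. For every implementation that is $c$-competitive for some $c$, there are a run and a timing with $\lambda=0$ on which it takes time at least $k$, while another correct implementation takes time $1$.

The idea behind (1) is that waiting must usually be silent, because a run of small cost can contain arbitrarily many harmless waits. When a lifeline becomes blocked, every lifeline that might later wait for it must therefore be told. An adversary can block $\Omega(k)$ lifelines one after the other, while the optimum pays for a single message. Part (2) matches the bound of Theorem 2 for $\lambda=0$ exactly.

The next result explains why Corollary 1 counts user messages when the competitor polls.

**Proposition 1 (Polling).** There is a structured workflow on five lifelines with the following property. For every correct polling implementation $I$ and every $N$, there is a run on which $I$ can send $N$ control messages, while another correct polling implementation sends at most four.

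## 6 The Cost of a Workflow

Let $R_P(n)$ be the largest rank of a run of $P$ with at most $n$ events, or $0$ if there is no such run. By Theorems 1 and 2, the best worst-case number of control messages on these runs lies between $R_P(n)$ and $k(k-1)R_P(n)$. The implementation $\mathsf{Bar}_P$ meets the upper bound for all $n$ at once.

**Proposition 2 (Logarithmic Cost).** The structured workflow $P_{\log}$ satisfies $R_{P_{\log}}(n)=\Theta(\log n)$.

**Theorem 4 (Growth of the Rank).**

1. For workflows on two lifelines, $R_P(n)$ is either bounded or $\Theta(n)$, and it is decidable which.
2. For workflows on three lifelines, boundedness of $R_P$ is $\Sigma^0_2$-complete.
3. For every computable, nondecreasing, unbounded $\varphi\colon\mathbb N\to\mathbb N$, there is a workflow $P$ on three lifelines such that $R_P$ is unbounded and $R_P(n)\le\max\{4,\varphi(n)\}$ for all $n$.

The workflows for (2) and (3) have no user messages, but they use jumps. The third lifeline matters because it can run far ahead. Whether a statement of another lifeline is safe may then depend on everything that the third has already decided.

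## 7 Conclusion

Ownership of decisions makes every workflow implementable. We have shown that it also makes every workflow implementable at nearly optimal cost, run by run, when control messages have unrestricted size and receives are committed. The rank measures the necessary communication. One projection attains it within a factor $\Theta(k^2)$ while losing a factor $\Theta(k)$ in time, and both losses are unavoidable.

Several questions remain. We do not know whether boundedness of the rank is decidable for structured workflows with three or more lifelines. The best competitive ratio is determined only up to a factor of about four. Finally, a barrier waits for all lifelines, so infinite runs and calls that never return require a different treatment.

## A Proofs

### A.1 Proof of Lemma 1 (Basic Properties)

For (1), follow the workflow and use the outcomes in $\kappa$ while they last. At every other guard, choose an outcome that decreases the distance to the final node. All but finitely many moves decrease this distance, so the path is finite. Extend the resulting words arbitrarily.

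For (2), every oracle above $\mathsf{dec}([t-1])$ follows the same path up to the node of $e_t$.

For (3), the argument for (1) shows that every finite path consistent with $\kappa$ begins the run of some terminating oracle above $\kappa$. It thus suffices to search the graph whose vertices record a node, how much of each word of $\kappa$ has been used, and the number, up to $i$, of statements of $A$ seen so far. For fixed $k$, this graph has polynomial size. ∎

### A.2 Proof of Lemma 2 (Issuing Requires Knowledge)

Restrict the execution to $s$, the steps that happen before it, and the start steps. The result is an execution under every terminating oracle $y\succeq\mathsf{dec}(K)$. It extends to a complete execution under $y$, and statements cannot be withdrawn. Hence the statement issued in $s$ occupies the same position on its lifeline in $\rho(y)$. So $K$ determines $f$.

A chain without control messages moves forward along lifelines and from completed sends to completed receives. If it leads from the completion of $g$ to $s$, then $g$ is $\le$ the last event completed on the lifeline of $f$ up to step $s$. Thus $g\in\mathsf{past}(f)$. ∎

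### A.3 Proof of Theorem 1 (Lower Bound)

We show by induction on $j$ that $e\in E_j$ whenever every chain ending in the completion of $e$ has at most $j$ control messages. For $j=-1$ the claim is vacuous.

Let $f\le e$, and let $K$ be the cut given by Lemma 2 for the step that issues $f$. Take $g\in K\setminus\mathsf{past}(f)$. Every chain ending in the completion of $g$ can be prolonged, through at least one more control message, to the completion of $e$. By induction, $g\in E_{j-1}$. Hence $K\subseteq E_{j-1}\cup\mathsf{past}(f)$, and this cut determines $f$. It follows that $e\in E_j$.

Applying the claim to an event outside $E_{\mathsf{rank}(\rho)-1}$ gives the required chain. In a timed execution, that chain takes time at least $\lambda\cdot\mathsf{rank}(\rho)$. Every causal path takes at least its weight. ∎

### A.4 Proof of Theorem 2 (Barrier Projection) and Corollary 1

Fix a terminating oracle whose run $\rho$ has rank $r$. Every tuple held by a controller is a prefix of the oracle, so every issued statement is the one prescribed by $\rho$. We use two observations.

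- Nobody opens phase $j+1$ before everybody has closed phase $j$.
- By Definition 6, $f\in E_j$ if and only if $E_{j-1}\cup\mathsf{past}(f)$ determines $f$ and all strict causal predecessors of $f$ lie in $E_j$.

**Claim 1.** *An event $f$ issued in a phase at most $j$ is determined by $E_{j-1}\cup\mathsf{past}(f)$. Until somebody opens phase $j+1$, all completed events lie in $E_j$.*

We use induction on the execution. Consider an outcome known to the controller that issues $f$. If it arrived only along lifelines and user messages, it belongs to $\mathsf{past}(f)$. Otherwise, it passed through an $i$-marker that somebody merged on opening phase $i+1\le j$. When that marker was sent, nobody had opened phase $i+1$, so the outcome belongs to $E_i\subseteq E_{j-1}$. This proves the first statement.

An event that completes before anybody opens phase $j+1$ was issued in a phase at most $j$. Its causal predecessors completed earlier. The second observation now gives the second statement.

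**Claim 2.** *A lifeline closes phase $j$ only after completing all its events in $E_j$. While its phase $j$ is open, it issues each of these events as soon as the previous event on the lifeline has completed, unless it has issued it already.*

We use induction on the order of the closings. Let $A$ be open in phase $j$, and let $f$ be its first uncompleted event. By the claim for phase $j-1$, its own outcomes and the merged markers cover $\mathsf{dec}(E_{j-1})$. Annotations supply $\mathsf{dec}(\mathsf{past}(f))$.

If $f\in E_j$, then $A$ therefore issues $f$ and can close only by case (b). But then the matching send lies in $E_j$, and its sender closed phase $j$ earlier. By induction, the sender had completed that send, so case (b) does not apply.

**Termination.** The first closing of any phase uses case (a), and thus comes from a lifeline that has not ended. By Claim 2, nobody closes phase $r$. So all executions have bounded length, and it suffices to show that maximal executions are complete.

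Suppose that, in a maximal execution, everybody opens phase $j$. Then all of $E_j$ completes. Otherwise, its first uncompleted event in run order would be pending by Claim 2, and it could complete. If $j=r$, we are done.

Let $j<r$, and consider a moment at which $E_j$ has completed and nobody has opened phase $j+1$. By Claim 1, exactly $E_j$ has completed. A lifeline that has neither ended nor closed phase $j$ has a pending event $f\notin E_j$. By Claim 1 and the second observation, $f$ is a receive whose send lies outside $E_j$. We say that the lifeline *waits for* the sender.

The sender has not ended, and its first uncompleted event precedes $f$ in run order. Following the waiting relation thus leads, in at most $k-1$ hops, to a lifeline that has closed phase $j$. By case (b), the lifelines along this path close one after the other. Since $j<r$, some lifeline has not ended, so some marker is sent. The lifelines that have ended then close by case (c). Hence everybody opens phase $j+1$.

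This proves correctness. By Claim 1, an execution cannot complete before phase $r$ is opened. So each of the phases $0,\dots,r-1$ contributes exactly $k(k-1)$ markers.

**Time.** Let $T_j$ be the time by which everybody has opened phase $j$, with $T_0=0$. Let $\Delta_j$ be the largest weight of a causal path inside $E_j\setminus E_{j-1}$.

A user message sent in $E_{j-1}$ arrives no later than its sender's $(j-1)$-marker, and hence by time $T_j$. By Claim 2 and induction along the causal order, $E_j$ completes by time $T_j+\Delta_j$. For $j<r$, the closings described above take at most another $(k-1)\lambda$, and the last markers take $\lambda$. The total time is therefore at most $\sum_{j=0}^r\Delta_j+k\lambda r$.

Choose a heaviest path in each layer and cut it into pieces as follows. The first piece extends from the first event to the last event of the path on the same lifeline. Repeat with the remainder. Each piece starts and ends on one lifeline, and different pieces of a path belong to different lifelines. At most $k-1$ message edges join the pieces.

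For a fixed lifeline, its pieces from successive layers concatenate to a causal path. So all pieces together weigh at most $k\cdot\mathsf{cp}$. The joining edges weigh at most $\mathsf{cp}$ in layer $0$ and at most $(k-1)\lambda$ in each later layer. Thus
$$\sum_{j=0}^r\Delta_j\le(k+1)\,\mathsf{cp}+(k-1)\lambda r ,$$
which gives the stated bound. For $\lambda=0$, the joining edges weigh nothing, and the bound is $k\cdot\mathsf{cp}$.

**The corollary.** The two inequalities follow from Theorem 1. A polling implementation is an implementation with different accounting, so the time bound applies to it. If $\rho$ has $u$ user messages and the polling implementation sends $v$ counted control messages, Theorem 1 gives $r\le u+v$. Hence $u+k(k-1)r\le k^2(u+v)$. ∎

### A.5 Implementations Tailored to One Run

A *knowledge-based* controller attaches its tuple $\kappa$ to every message, merges every tuple it receives, and issues its next statement as soon as it is determined. In the *eager* implementation, such controllers send $\kappa$ to everybody whenever it grows.

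A *plan* is a finite set of triples $(A,i,B)$, each meaning that $A$ sends $\kappa$ to $B$ on completing its $i$th statement. A plan *suffices* for $\rho$ if, with knowledge-based controllers following it, every maximal execution with run $\rho$ is complete.

**Lemma 3 (Plans).** The eager implementation is correct. If a plan of size $s$ suffices for $\rho$, then $\mathsf{opt}(\rho)\le s$. The same holds for polling implementations.

*Proof.* Under a terminating oracle, these controllers issue only prescribed statements, and their executions have bounded length. At the end of a maximal eager execution, everybody knows all outcomes so far. By Lemma 1(2), a first uncompleted event would be pending and could complete. So the execution is complete.

Add the following rule to the plan: a controller whose tuple is not a prefix of $\mathsf{dec}(\rho)$ behaves eagerly. On $\rho$, this rule never applies. Consider a maximal execution under any terminating oracle. If the rule applied somewhere, then at the end it applies everywhere, and the preceding argument shows completeness. Otherwise, the execution is also a maximal execution with run $\rho$, and it is complete because the plan suffices. Notifications do not affect the argument. ∎

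### A.6 Proof of Theorem 3(1)

Choose $p,m\ge1$ with $p+m=k-3$ and $pm=\lfloor(k-3)^2/4\rfloor$. The lifelines are $C$, $H$, $W$, a set of $p$ *producers* $Z$, and a set of $m$ *consumers* $Y$. Define
$$\mathsf{ask}(X,X')=\mathtt{if}\ q@X\ \mathtt{then}\ \{\mathtt{msg}\ X\to X';\ \mathtt{msg}\ X'\to X\}\ \mathtt{else}\ \{\mathtt{msg}\ X\to X'\}.$$
If the outcome is $\top$, we say that $X$ *calls* $X'$. The workflow is

```
while c@C do {
    if h@H then act W: f else act W: g ;
    for each producer Z:                  ask(Z,W) ;
    for each consumer Y and producer Z:   ask(Y,Z) ;
    for each consumer Y:                  ask(Y,H)
}
```

Here "for each" abbreviates sequential composition in a fixed order.

Each lifeline evaluates a fixed number of guards per iteration. In $\mathsf{ask}(X,X')$, the lifeline $X'$ first receives in both branches and thereby learns the outcome. So once the outcomes of $C$ are known, every event is determined by its past, with one exception: the action of $W$ needs the outcome of $H$ in the same iteration.

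**Cheap runs.** A *block* is an interval of iterations with the following property. For every producer $Z$, no consumer calls $Z$ in or after an iteration of the interval in which $Z$ calls $W$. We claim that $\mathsf{opt}(\rho)\le s+k-1$ if the iterations of $\rho$ split into $s$ blocks.

Consider this plan. After its last guard, $C$ informs everybody. After its guard in the last iteration of each block, $H$ informs $W$.

Suppose that, in a maximal execution, all blocks before a given one complete. From the events of this block, remove those of $W$. Also remove those of each producer, starting with its first receive from $W$ in the block. By the block property, no remaining event causally depends on a removed one. All remaining events are determined, so they complete. They include all events of $H$ in the block. Hence $W$ is informed, and the whole block completes. The plan therefore suffices, and Lemma 3 proves the claim.

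**The adversary.** Let $I$ be $c$-competitive, with additive constant $b$. For every $s$, we construct a run with $s$ blocks and an execution with at least $spm$ control messages. Then $spm\le c(s+k-1)+b$ for all $s$, and so $c\ge pm$.

Fix the outcomes of $C$ so that there are $N=2spm(m+1)+2m$ iterations. From now on, "guard" means a guard of a lifeline other than $C$.

We maintain a finite execution and a number $t$, initially $0$, with three properties:

- all outcomes in iterations up to $t$ are fixed;
- no later guard has completed;
- no control message is in transit.

The last property can always be restored by delivering control messages, since $I$ sends finitely many on each run. Oracles below respect the fixed outcomes, and unspecified outcomes are $\bot$. We use the following fact.

$(*)$ *Suppose some consumer has not completed its send to $H$ in iteration $t+1$, and every consumer that has done so calls $H$ in iteration $t+2$. Then no guard beyond iteration $t+2$ has completed.*

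Indeed, $H$ cannot finish iteration $t+1$, so no consumer finishes iteration $t+2$. No producer finishes iteration $t+2$ either, since it needs a message from every consumer.

Each block consists of $p$ stages, one for each producer $Z$. A stage forces $m$ control messages and advances $t$ by at most $2m^2+2m$. In the stage for $Z$, the only calls are from consumers to $Z$ or $H$, and from $Z$ to $W$. All calls to $Z$ lie in earlier iterations than all calls by $Z$. Thus the $p$ stages do form a block. After the last stage, all remaining outcomes are fixed to $\bot$.

**First part of a stage.** A *free move* is an extension of the current execution that

- sends a control message,
- completes no guard beyond iteration $t+2m$, and
- uses an oracle whose only calls after iteration $t$ are from consumers to $Z$ or $H$.

While a free move exists, we make it, fix the next $2m$ iterations accordingly, increase $t$ by $2m$, and deliver all control messages. After $m$ free moves, the stage ends.

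Otherwise, we reach an execution without free moves. We first let the consumers catch up. Let every consumer call $H$ in iteration $t+2$. Follow a completing extension until all consumers have finished iteration $t$. By $(*)$, no guard beyond iteration $t+2$ completes on the way. So no control message is sent, as that would give a free move.

Keep only those new steps that complete events of iterations up to $t$. This gives an execution $\gamma$, which again has no free move. Let $t_0=t$.

**Second part of a stage.** A consumer is *untouched* if no control message has been delivered to it since $\gamma$. We maintain that all outcomes of untouched consumers fixed after iteration $t_0$ are $\bot$. While fewer than $m$ control messages have been sent since $\gamma$, some consumer is untouched, and we force one more message as follows.

In iteration $t+1$, let $Z$ call $W$, and let every untouched consumer call $Z$. In iteration $t+2$, let every other consumer call $H$.

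The guard of $H$ in iteration $t+1$ has not yet completed. It does not lie in the past of $W$'s action in that iteration, but that action depends on its outcome. By Lemma 2, $W$ cannot issue the action before a new control message has been sent and delivered.

Follow a completing extension up to and including the first step that sends a control message. Up to this point, $Z$ gets no reply from $W$ in iteration $t+1$. It therefore neither receives nor answers the calls of the untouched consumers. By $(*)$, no guard beyond iteration $t+2$ completes.

We claim that the sender is not an untouched consumer. Since $\gamma$, an untouched consumer has completed only guards and sends, and has received nothing. Its steps can thus be performed on their own from $\gamma$. They contain at most one call, to $Z$, and lie within iteration $t+1\le t_0+2m$. If one of them sent a control message, they would form a free move from $\gamma$.

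Now delete the steps of each untouched consumer from the completion of its guard calling $Z$ onward. No other step depends on them. Fix iterations $t+1$ and $t+2$ as above, except that these calls are replaced by $\bot$. Increase $t$ by $2$ and deliver all control messages.

The invariants hold again, and at least one more control message has been sent. After at most $m$ repetitions, the stage has forced $m$ messages. ∎

### A.7 Proof of Theorem 3(2)

The workflow on lifelines $A_1,\dots,A_k$ is

```
while c@A_1 do {
    for l = 1,...,k-1:
        if a@A_l then act A_(l+1): f else act A_(l+1): g
}
```

The plan in which each $A_l$ with $l<k$ informs $A_{l+1}$ after its last guard suffices for the run it is written for. So $\mathsf{opt}(\rho)\le k-1$ for all runs. A competitive implementation thus sends at most $M$ control messages in any execution, for some integer $M$.

Fix a run with $N=(M+2)^k$ iterations. Let $e(l,i)$ be the last event of $A_l$ in iteration $i$. We construct a timed execution with $\lambda=0$, together with intervals $[1,N]=J_0\supset J_1\supset\dots\supset J_k$. The events $e(l,\max J_l)$ for $1\le l\le k$ get duration $1$, and all others get duration $0$.

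At the start of stage $l$, the time is $l-1$, and $A_l$ has issued no event $e(l,i)$ with $i\in J_{l-1}$. Split $J_{l-1}$ into $M+2$ equal intervals, and consider the first $M+1$ of them in order. For such an interval $J$, continue without advancing time until the only possible step is the completion of $e(l,\max J)$. Correctness and the bound $M$ guarantee that this point is reached.

If $A_l$ has sent a control message in or after the step completing $e(l,\min J)$, complete $e(l,\max J)$ at once and pass to the next interval. This happens at most $M$ times.

Otherwise, set $J_l=J$ and give $e(l,\max J)$ duration $1$. Time advances to $l$. For $l<k$, no chain has left $A_l$ since $e(l,\min J)$, because there are no user messages. By Lemma 2, $A_{l+1}$ has not issued its action of iteration $\min J$. This is the invariant for the next stage. After stage $k$, the time is $k$.

In the eager implementation, an event of $A_l$ in iteration $i$ waits only for events of lifelines $A_{l'}$ with $l'\le l$ in iterations $i'\le i$. Since $\max J_1>\dots>\max J_k$, none of the $k$ long events waits for another. The eager implementation thus finishes at time $1$. ∎

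### A.8 Proof of Proposition 1 (Polling)

The lifelines are $C,A,B,A',B'$, and $C$ owns a loop. In each iteration, $A$ evaluates a guard $a$ and then, in either branch, $B$ evaluates a guard $b$. The iteration continues as follows.

| $(a,b)$ | continuation |
|---|---|
| $(\top,\bot)$ | $A\to A'$; $A'\to B$; $B\to A$ |
| $(\bot,\top)$ | $B\to B'$; $B'\to A$; $A\to B$ |
| $(\top,\top)$ | $A\to A'$; $B\to B'$; $A'\to B$; $B'\to A$ |
| $(\bot,\bot)$ | an action of $A$; an action of $B$ |

Call a run *mixed* if it uses only the first two rows. For a mixed run, consider the plan in which $C$ informs $A$ and $B$ after its last guard, and $A$ and $B$ inform $A'$ and $B'$, respectively, after their last guards.

In the first row, the outcome of $A$ alone determines its send to $A'$. The three notifications then determine, in turn, the statements of $A'$, $B$, and $A$. Afterwards, $A$ and $B$ know both outcomes. The second row is symmetric. So the plan suffices, and by Lemma 3 four control messages are enough.

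Now let $I$ be a correct polling implementation, and fix $N$ iterations. Suppose we have an execution in which iterations up to $t<N$ are fixed to be mixed, and no later guard of $A$ or $B$ has completed. Extend it to a complete execution with outcomes $(\bot,\bot)$ in iteration $t+1$.

By Lemma 2, the first of $A$ and $B$ to issue its action needs a chain from the other's guard. Neither performs a user send between its guard and its action. So before either action is issued, one of the two sends a counted control message, in or after the step completing its guard.

Take the first such step. The other lifeline's guard does not happen before it. Keep only the previous execution, this step, and the steps that happen before it. Then fix the other lifeline's outcome to $\top$. Iteration $t+1$ is now mixed, and one more control message has been sent. Induction yields a mixed run with $N$ control messages. ∎

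### A.9 Proof of Proposition 2 (Logarithmic Cost)

A run with $N\ge1$ iterations has $\Theta(N)$ events, and $E_0$ contains all events of $C$.

Suppose $E_j$ contains these and the first $t$ iterations. Under every compatible oracle, each of $A$ and $B$ has at least $N-t$ further guards. These guards belong to $E_{j+1}$, and they cover at least $\lfloor(N-t)/2\rfloor$ more iterations. After $O(\log N)$ applications of $\Phi$, only $O(1)$ events remain. So the rank is $O(\log N)$.

For the lower bound, let all outcomes of $A$ and $B$ be $\top$, so that each has $2N$ guards. The cut $E_0$ contains none of them. Suppose $E_j$ contains at most $2t$ guards of each, where $t<N$.

Change all outcomes of $B$ after the first $2t$ to $\bot$. The new oracle is compatible with $E_j$ and with all outcomes of $A$, but it gives $A$ only $N+t$ guards. Thus $E_{j+1}$ contains at most $N+t$ guards of $A$, and similarly of $B$.

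We may therefore replace $t$ by $\lceil(N+t)/2\rceil$, which replaces $N-t$ by $\lfloor(N-t)/2\rfloor$. The rank exceeds $\lfloor\log_2N\rfloor$. ∎

### A.10 Proof of Theorem 4 (Growth of the Rank)

**Two lifelines.** Fix a run $e_1\dots e_n$. For $t<n$, let $G(t)>t$ be the largest index of an event in $\Phi([t])$. Then
$$\Phi([t])\subseteq[G(t)]\subseteq\Phi(\Phi([t])).$$
For the second inclusion, let $e_{G(t)}$ lie on $B$. Every event of $B$ in $[G(t)]$ belongs to $\Phi([t])$. For an event $f\in[G(t)]$ of the other lifeline, $\Phi([t])\cup\mathsf{past}(f)$ contains all events before $f$ in run order, so Lemma 1(2) applies.

Let $t_0=0$ and $t_{i+1}=G(t_i)$, until $t_h=n$. The two inclusions give
$$h-1\le\mathsf{rank}(\rho)\le2h-1.$$

We show that $\{t_1,\dots,t_h\}$ is definable in monadic second-order logic (MSO), viewing runs as words over the edges of the workflow. The causal order is MSO-definable, being the transitive closure of a definable relation.

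Let $f\notin[t]$ lie on $A$. Let $u$ be the maximum of $t$ and the indices of the other lifeline's events in $\mathsf{past}(f)$. Then $[t]\cup\mathsf{past}(f)$ consists of $[u]$ and the events of $A$ before $f$. Let $y$ be the sequence of events of $A$, with their outcomes, strictly between positions $u$ and $f$.

Let $D(t,f)$ state the following: in every run that begins with $e_1\dots e_u$ and whose subsequent events on $A$ begin with $y$, the next statement of $A$ is that of $f$. A subset construction, reading $\rho$ from position $u$ to $f$, checks this condition. So $D$ is MSO-definable.

Assume that $[t]\cup\mathsf{past}(f)$ determines the earlier events of $A$. Then the runs quantified in $D(t,f)$ are exactly those of the terminating oracles compatible with this cut. So $D(t,f)$ says that the cut determines $f$. By induction along each lifeline, $e\in\Phi([t])$ if and only if $D(t,f)$ holds for all $f\le e$ outside $[t]$. Hence $G$, and therefore its orbit, is MSO-definable.

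MSO-definable word languages are effectively regular [21]. We can thus construct a finite automaton, without useless states, that accepts the runs with the positions $t_1,\dots,t_h$ marked. If no cycle reads a mark, then $h$ is bounded. Otherwise, pumping that cycle gives $R_P(n)=\Omega(n)$. This proves (1).

**Three lifelines: the construction.** Lifelines $B$ and $C$ each evaluate a single guard repeatedly. Fixed-length groups of outcomes encode letters of an alphabet containing $\#$ and $\dashv$, and every group encodes some letter. The *tape* of a lifeline is its sequence of letters up to and including the first $\dashv$. It splits into *segments*, each ending at the next $\#$ or $\dashv$. A workflow can simulate a deterministic one-way automaton on these two tapes.

Let $\mathcal T$ be such an automaton. It reads one segment of $B$ and the rest of the tape of $C$, always halts, and accepts only after reading the whole segment. Define a workflow $P$ whose iterations proceed as follows.

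1. Lifeline $A$ evaluates a guard. If the outcome is $\top$, run $\mathcal T$ on the next segment of $B$ and the rest of the tape of $C$. If $\mathcal T$ accepts, $B$ performs an action $g$. In either case, jump to step 3.
2. Compare the next segments of $B$ and $C$ letter by letter. If they differ or end in $\dashv$, jump to step 3. Otherwise, $A$ performs an action $f$, and the next iteration begins.
3. Read whatever remains of both tapes, and end.

Let $c_1\dots c_m$ be the segments of $C$. Call an index $i<m$ *special* if $\mathcal T$ accepts $(c_i,\ c_ic_{i+1}\dots c_m)$. Let $s$ be the number of special indices.

**Every run with this tape has rank at most $2s+4$.** The statements of $C$ depend only on its own outcomes, so $E_0$ contains all its events. Let $q$ be the last iteration of the run. In all earlier iterations, the segments of $B$ and $C$ agree.

Suppose $E_j$ contains the events of $C$ and all iterations before $i$. Let $i'$ be the least special index in $[i,q-1]$, or $q-1$ if there is none.

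Under any oracle, $B$ evaluates its guard until its tape ends, except that $g$ may be inserted after one segment. Under an oracle compatible with $E_j$ and the outcomes of $B$ so far, an insertion after a segment $l<i'$ would require $l\ge i$ and $l$ special. This is impossible. So $E_{j+1}$ contains the events of $B$ up to iteration $i'$. By Lemma 1(2), $E_{j+2}$ contains those of $A$ up to and including its guard in iteration $i'+1$.

Repeating this argument, $E_{2s+2}$ contains all guards of $A$ and $C$. Then $E_{2s+3}$ contains all events of $B$, and $E_{2s+4}$ contains everything.

**Some run with this tape has rank at least $s-1$.** Give $B$ the same tape as $C$, and let all outcomes of $A$ be $\bot$. Let $\alpha_i$ be the guard of $A$ in iteration $i$, and let $\beta_i$ be the first event of $B$ in segment $i$. Write $\ell(e)$ for the least $j$ with $e\in E_j$.

If $i$ is special, changing the outcome of $\alpha_i$ puts $g$ in the place of $\beta_{i+1}$. Hence $\ell(\beta_{i+1})>\ell(\alpha_i)$.

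If $i<m$, replacing the $i$th segment of $B$ by $\dashv$ makes $A$ end instead of performing $f$. Hence $\ell(\alpha_{i+1})>\ell(\beta_i)$.

For special indices $i$ and $i'\ge i+2$, we obtain $\ell(\alpha_{i'})\ge\ell(\alpha_i)+2$. Taking every second special index, and applying the first inequality to the last one taken, gives rank at least $2\lceil s/2\rceil-1\ge s-1$.

**Choosing the automaton.** Let $\mathcal M$ be a deterministic Turing machine that keeps its unary input on a read-only track. We choose $\mathcal T$ so that it accepts $(c,cz)$ exactly if $c=w_0\diamond w_1\diamond\dots\diamond w_t\#$ lists the halting computation of $\mathcal M$ on some input $p\ge|z|$.

The automaton first checks on the tape of $C$ that $w_0$ is initial. It then reads $w_l$ from $B$ in parallel with $w_{l+1}$ from $C$ and checks that they are consecutive configurations. Finally, it reads $w_t$ from $B$, checks that it is halting, and compares the length of its input track with the number of letters that $C$ has left.

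If the first special segment encodes the computation on input $p$, then at most $p$ letters follow it, and so $s\le p$. Hence $R_P$ is bounded if $\mathcal M$ halts on finitely many inputs. If $\mathcal M$ halts on infinitely many inputs, start with the tape $\dashv$ and repeatedly prepend a halting computation whose input is at least the current length. This makes $s$, and thus $R_P$, unbounded.

Deciding whether a Turing machine halts on only finitely many inputs is $\Sigma^0_2$-complete [22]. Boundedness of $R_P$ lies in $\Sigma^0_2$ because the rank of a run is computable. This proves (2).

For (3), choose $\mathcal M$ to halt on every input $p$, but only after at least $\min\{n\mid\varphi(n)\ge2p+4\}$ steps. Then $R_P$ is unbounded. A run with $s=0$ has rank at most $4$. A run of length $n$ with $s\ge1$ contains the computation on some input $p\ge s$. Its rank is therefore at most $2p+4\le\varphi(n)$. ∎
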